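# Smooth Delivery and the Exact Price of Robustness in Online Ad Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad server should be nearly optimal on ordinary traffic and should also withstand traffic spikes. With one budget per advertiser these goals conflict: near-optimality on random inputs forces the worst-case ratio to zero. We show that *smooth delivery* constraints remove most of this conflict, and we determine exactly what remains.

We study fractional allocation with free disposal. Call an input *homogeneous* if its weights are bounded, its impression types have limiting frequencies, and capacities grow asymptotically linearly. For every $r\in[1/2,1-1/e]$ we give an explicit number $c(r)$ with the following property. For every $\varepsilon>0$, one algorithm is $(r-\varepsilon)$-competitive on all inputs and asymptotically $c(r)$-competitive on all homogeneous inputs, and $c(r)$ cannot be increased. The curve runs from $c(1/2)=1$ to $c(1-1/e)\approx0.9127$.

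A second algorithm approaches both endpoints with no assumption on the traffic, when its second guarantee is measured against offline allocations that deliver in small bursts. Both algorithms can be rounded with small loss when all capacities are large.

**Keywords:** Online Matching, Ad Allocation, Smooth Delivery, Simultaneous Approximation

## 1. INTRODUCTION

Display contracts specify both how many impressions an advertiser buys and how fast they may be delivered. Bhalgat, Feldman and Mirrokni [2] modeled this by bounding the delivery in every prefix of the campaign. They obtained the optimal worst-case ratio $1-1/e$ in the free disposal model [7], for large capacities. They also asked for more than a worst-case bound: a good algorithm should cope with spikes and should do better on stochastic traffic.

With a single budget per advertiser, this wish runs into an impossibility result of Mirrokni, Oveis Gharan and Zadimoghaddam [15]. An algorithm that is $(1-\varepsilon)$-competitive in random order has worst-case ratio $O(\sqrt\varepsilon)$. The reason is that such an algorithm must save budget for later, and the adversary can stop the traffic early.

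Smooth delivery takes this move away from the adversary, because the offline optimum cannot spend early either. A different threat remains: a late spike may claim all the capacity released so far. We determine how much protection against this threat costs.

**Our Results and Techniques.** Our results cover Display Ads and AdWords. They are stated for fractional allocations. If all capacities are at least $B$, rounding loses a factor $1-3/\sqrt B$ (Lemma 3.3).

*The exact trade-off.* Homogeneous inputs are defined in Section 2. They include i.i.d. and periodic traffic, with countably many types and bounded weights, under linear pacing. Fix $r\in[1/2,1-1/e]$. The *smooth-plan* algorithm is $(r-\varepsilon)$-competitive on every input. On every homogeneous input it is asymptotically $c(r)$-competitive and its over-delivery is sublinear (Theorem 3.1). It needs no forecast and does not know the horizon. No algorithm achieves a better curve, even with both pieces of information (Theorem 4.1). The function $c$ is given by (2); some rounded values follow.

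| Worst-case ratio $r$ | $1/2$ | $0.55$ | $0.6$ | $1-1/e$ |
|---|---|---|---|---|
| Homogeneous ratio $c(r)$ | $1$ | $0.995$ | $0.978$ | $0.9127$ |

In particular, $1/2$ is the exact threshold for the worst-case ratios that are compatible with asymptotic optimality.

*A guarantee for arbitrary traffic.* The *smooth-pace* algorithm allows arbitrary weights and delivery curves. On every input it obtains nearly $r$ times the optimum. It also obtains nearly $c_0(r)$ times the weight of any allocation whose bursts are a small fraction of the capacity released so far (Theorem 3.2). The function $c_0$ equals $c$ at both endpoints; we do not claim that it is optimal in between. For i.i.d. traffic and linear pacing with a head start, this gives finite-horizon bounds that do not depend on the distribution or the number of advertisers (Corollary 3.1).

Both algorithms track the *liability* of the current allocation, which bounds how much a spike could gain from it. Smooth-plan learns a stationary allocation whose value covers its liability. The main step is to show that such an allocation of value $c(r)$ times the optimum always exists. Smooth-pace holds back a little capacity and releases it together with the impression that a pacing rule would place there. It then pays the average of the classical exponential bid over the new capacity, instead of its marginal value.

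**Related Work.** The ratio $1-1/e$ for one capacity per advertiser goes back to [7, 10, 12, 14]. For fractional allocation it now extends to polymatroids [9] and to concave objectives with diminishing returns [17]. These are purely worst-case results. Stochastic algorithms [4] are nearly optimal but not robust, and the adversarial ratio of dual mirror descent [1] depends on the ratio of budgets to demand.

The closest work is [15], on AdWords with a single budget. Besides the impossibility above, it shows that the ratio $1-1/e$ is compatible with $0.76$ in random order, under mild assumptions, and not with more than $0.976$. Our benchmark obeys the delivery constraints, so the two problems are different. Forecasts and advice are studied in [3, 6, 13, 18]. For weighted inputs, the guarantees in [3] again lose all robustness when the advice is followed fully. Kang and Udwani [11] compare flexible daily budgets with a benchmark that has rigid ones, under a single adversarial criterion.

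We borrow several tools. Our tanks are a continuous form of the merge operation of [2], applied at each weight level as in [5]. Regularized convex programs for batches appear in [8]. The pacing rule uses a quadratic drift argument [16]. Moving toward a suggested allocation and then water-filling is the pattern of an algorithm in [3]. The spike in Section 4 is the triangular instance of [10, 12].

**Organization.** Section 2 defines the model and the curve. Section 3 presents and analyzes the two algorithms. Section 4 proves the matching impossibility result.

## 2. PRELIMINARIES

There are $n$ advertisers and $m$ impressions. When impression $j$ arrives, we learn for each advertiser $i$ a size $s_{ij}\in[0,1]$, a weight $w_{ij}\ge0$ per unit of size, and a capacity $N_i(j)>0$ that is nondecreasing in $j$. We irrevocably choose $x_{ij}\ge0$ with $\sum_i x_{ij}\le1$. The resulting *load* is $\bar x_{ij}=s_{ij}x_{ij}$. Under free disposal, the value of $x$ is

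$$V(x)=\max\Big\{\sum_{i,j}w_{ij}z_{ij}\;:\;0\le z_{ij}\le\bar x_{ij},\ \ \sum_{j\le k}z_{ij}\le N_i(k)\ \text{ for all } i,k\Big\}.$$

This function is concave. Display Ads is the case $s_{ij}=1$, and AdWords is the case $w_{ij}=1$. In [2], $N_i$ is constant on each time interval.

An allocation $y$ is *feasible* if $\sum_{j\le k}\bar y_{ij}\le N_i(k)$ for all $i,k$. Its weight is $w(y)=\sum_{i,j} w_{ij}\bar y_{ij}$, and $\mathrm{OPT}$ is the largest weight of a feasible allocation. An algorithm is $r$-competitive if its expected value is at least $r\cdot\mathrm{OPT}$ on every input. The *over-delivery* of $x$ is $\max_{i,k}(\sum_{j\le k}\bar x_{ij}-N_i(k))^+$.

**Homogeneous inputs.** The *type* of an impression is its vector $\tau=(s_{i\tau},w_{i\tau})_i$. Let $f^t_\tau$ be the frequency of type $\tau$ among the first $t$ impressions. An infinite input is *homogeneous* if:

1. all weights are at most some $W$, and $N_i(t)/t\to\rho_i>0$ for every $i$;
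2. $f^t_\tau\to f_\tau$ for every $\tau$, where $\sum_\tau f_\tau=1$;
3. $f_\tau s_{i\tau}w_{i\tau}>0$ for some $i,\tau$.

Condition 2 implies $\|f^t-f\|_1\to0$. We evaluate an algorithm on the first $m$ impressions and let $m\to\infty$.

Rounding sizes up and weights down to powers of $1+\varepsilon$ changes $V$ by a factor of at most $1+\varepsilon$. So continuous i.i.d. distributions with bounded weights are also covered, at a further loss of $O(\varepsilon)$ in both ratios.

**Smooth allocations.** For $\delta\in(0,1]$, an allocation $y$ is *$\delta$-smooth* if

$$\sum_{l=j}^{k}\bar y_{il}\le N_i(k)-N_i(j)+\delta N_i(j)\qquad\text{for all } i\text{ and all } j\le k.$$

That is, delivery in a window exceeds the capacity released during the window by at most a $\delta$ fraction of the earlier capacity. Being $1$-smooth is the same as being feasible.

**The trade-off curve.** Fix $r\in[1/2,1-1/e]$ and put $R=1/r$. For $q\in[0,1]$ define

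$$a(q)=\big(1-R(1-e^{q-1})\big)^+,\qquad H(q)=R-\frac{a(q)}q,$$

with $H(0)$ defined by continuity. The function $a$ is convex, with $a(0)=0$ and $a(1)=1$. Both of its one-sided derivatives satisfy

$$0\le a'\le R,\qquad R-a'(q)\ge1-a(q).\tag{1}$$

By convexity, $H(q)\ge R-a'(q)\ge1-q$ and $H(q)\ge R-1$. For $d\in[0,1]$ let

$$\mu(d)=\sup_{0<p\le1}\frac{a(p)(d-p)}p,\qquad \nu(d)=1+\mu(d)-Rd .$$

The function $\mu$ is continuous, convex and nondecreasing, with $\mu(0)=0$. We have $a(p)\le(R-1)(e^p-1)$ and $(e^p-1)(1-p)\le p$, so $\mu(1)\le R-1$. Convexity gives $\mu(d)\le(R-1)d$, and hence $\nu(d)\le1-d$. Let $\bar d\in(0,1]$ be the first zero of $\nu$. Define

$$c(r)=\inf_{0<d<\bar d}\Big[1-d+d\,\frac{R(1-d)-a(1-d)}{\nu(d)}\Big],\qquad c_0(r)=\min_{0\le q\le1}\big[q+(1-q)H(q)\big].\tag{2}$$

The fraction in (2) is at least $H(1-d)$. Therefore $1\ge c(r)\ge c_0(r)\ge\min_q[q+(1-q)^2]=3/4$.

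- If $r=1/2$, then $H\ge1$, so $c=c_0=1$.
- If $r>1/2$, the fraction tends to $R-1<1$ as $d\to0$, so $c(r)<1$.
- If $r=1-1/e$, letting $p\to0$ gives $\mu(d)=(R-1)d$ and $\nu(d)=1-d$. Hence

$$c=c_0=1-\max_{0<q\le1}\frac{(1-q)(e^q-1-q)}{(e-1)q}\approx0.9127.$$

## 3. THE AD ALLOCATION ALGORITHMS

We first describe the state that both algorithms maintain.

**Tanks.** For each advertiser $i$ and each weight $u\ge0$ we keep a *tank*. This is a nonincreasing step function $q_{i,u}:(0,M]\to[0,1]$. We call $M$ its *width*, $\int q_{i,u}$ its *volume*, and $q_{i,u}(M)$ its *level*. There are two operations.

- *Widening* extends the function to the right by zero.
- *Pouring* an amount $\xi$ replaces $q_{i,u}$ by $\max(q_{i,u},\lambda)$, where $\lambda\le1$ is chosen so that the volume grows by $\xi$. Whatever does not fit at $\lambda=1$ is lost.

Allocating $x_{ij}$ pours $\bar x_{ij}$ into every tank $(i,u)$ with $u<w_{ij}$. All quantities are step functions of $u$, so the state is finite. The total volume and the *liability* are

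$$F=\sum_i\int_0^\infty\!\!\int q_{i,u}(\sigma)\,d\sigma\,du,\qquad \Psi=\sum_i\int_0^\infty\!\!\int a(q_{i,u}(\sigma))\,d\sigma\,du.$$

Suppose a tank has width $N_i(k)$ at each step $k$, and has received $X(k)$ in total by that step. By induction, its volume after step $t$ is

$$X(t)-\max_{k\le t}\,(X(k)-N_i(k))^+.\tag{3}$$

This is the largest part of its loads that fits the delivery constraints. The vectors $z$ in the definition of $V$ form a polymatroid, so the greedy algorithm shows that $F=V(x)$. With narrower tanks, $F\le V(x)$.

**LEMMA 3.1.** *Suppose $\xi$ is poured into a tank, and its final level is $\lambda$. Consider the contributions of this tank to $F$ and $\Psi$.*

*(a) Both $F$ and $RF-\Psi$ grow by at least $\xi(1-a(\lambda))$.*

*(b) If the tank was just widened by $g$, and $\xi\ge\theta g$ with $\theta\in[0,1]$, then $F$ grows by at least $\theta g$ and $RF-\Psi$ grows by at least $\theta gH(\theta)$.*

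PROOF. While the level is $\ell<1$, pouring raises $F$ at rate $1$ and $RF-\Psi$ at rate $R-a'(\ell)\ge0$. Part (a) follows from (1), and is trivial if $\lambda=1$. In (b), the level after pouring $\xi'\le\theta g$ is at most $\xi'/g$. By convexity, $RF-\Psi$ grows by at least $\int_0^{\theta g}(R-a'(\xi'/g))\,d\xi'=g(R\theta-a(\theta))$. □

**LEMMA 3.2.** *Let $\alpha\ge0$ be nonincreasing on $(0,M]$. If $y_j\ge0$ and $y_1+\dots+y_k\le M_k\le M$ for all $k$, then $\sum_jy_j\alpha(M_j)\le\int_0^M\alpha$.*

PROOF. Lay out consecutive intervals of lengths $y_1,y_2,\dots$. The $j$th one lies to the left of $M_j$. □

**Balanced splits.** Let $b_1,\dots,b_n$ be continuous, nonincreasing, nonnegative functions on $[0,1]$. Let $x^0\ge0$ be a *base* with $\sum_i x^0_i\le1$. Maximize $\sum_i\int_0^{x_i}b_i$ over $x\ge x^0$ with $\sum_ix_i=1$. We call a maximizer a *balanced split*.

Put $\beta=\max_ib_i(x_i)$. Then $b_i(x_i)=\beta$ whenever $x_i>x_i^0$. Any other split $x'\ge x^0$ lowers such a coordinate, so $\beta=\min_{x'}\max_ib_i(x'_i)$. In particular, $\beta$ is continuous in $x^0$.

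The *tank bid* of advertiser $i$ for impression $j$ is

$$b_i(x_i)=s_{ij}\int_0^{w_{ij}}\big(1-a(\lambda_{i,u})\big)\,du,$$

where $\lambda_{i,u}$ is the level after pouring $s_{ij}x_i$. A *balanced step* allocates the impression by a balanced split of the tank bids with base $0$.

**LEMMA 3.3 (Rounding).** *Suppose $N_i(1)\ge B$ for all $i$. Assigning each impression $j$ independently to advertiser $i$ with probability $x_{ij}$ gives expected value at least $(1-3/\sqrt B)V(x)$.*

PROOF. Assume $B\ge9$, and fix a tank of width $N_i$ and volume $v$. Choose loads $z_j\le\bar x_{ij}$ of total $v$, supported on $w_{ij}>u$, that fit the constraints. Thinning the rounded loads gives independent $Z_j\in[0,1]$ with means $z_j$. By (3), the expected volume after rounding is at least $v-\mathbb E L$, where $L=\max_k(\sum_{j\le k}Z_j-N_i(k))^+$.

If $v\ge B/2$, Doob's inequality gives $\mathbb EL\le2\sqrt v\le3v/\sqrt B$. Otherwise $L\le(\sum Z_j-B)^+\le(\sum Z_j-v)^2/(4(B-v))$, so $\mathbb EL\le v/(2B)$. Sum over all tanks. □

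### 3.1 The Smooth-Plan Algorithm

Here every tank has width $N_i(t)$ at time $t$. Define the price $P_i(\sigma)=\int_0^\infty a(q_{i,u}(\sigma))\,du$. The *exposure* after $t$ impressions is

$$E=\inf_\alpha\Big[\sum_i\int_0^{N_i(t)}\alpha_i(\sigma)\,d\sigma+\sum_{j\le t}\max_i s_{ij}\big(w_{ij}-\alpha_i(N_i(j))\big)^+\Big],$$

where the infimum is over nonincreasing functions $\alpha_i\ge P_i$. This is the dual linear program of the offline problem, with lower bounds on its prices. Lemma 3.2 gives $\mathrm{OPT}\le E$. We call a state *safe* if $E\le(R+\varepsilon)V$.

**Plans.** A *market* $(f,\rho)$ consists of type frequencies $f$ and rates $\rho_i>0$. A *plan* is a family $x_{i\tau}\ge0$ with $\sum_ix_{i\tau}\le1$ and $\sum_\tau f_\tau s_{i\tau}x_{i\tau}\le\rho_i$. Its profile and value are

$$q_i(u)=\frac1{\rho_i}\sum_{\tau:\,w_{i\tau}>u}f_\tau s_{i\tau}x_{i\tau},\qquad v(x)=\sum_i\rho_i\int_0^\infty q_i(u)\,du.$$

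Let $\mathrm{opt}(f,\rho)$ be the largest value of a plan. For $\alpha\in\mathbb R^n_{\ge0}$ put

$$\Gamma(\alpha)=\sum_i\rho_i\alpha_i+\sum_\tau f_\tau\max_is_{i\tau}(w_{i\tau}-\alpha_i)^+.$$

A plan is *covered* if $\Gamma(\alpha)\le Rv(x)$ for some $\alpha$ with $\int_0^\infty a(q_i(u))\,du\le\alpha_i\le w_{\max}$ for all $i$. Here $w_{\max}$ is the largest weight in the market. With finitely many types, finding the best covered plan is a convex program.

**Algorithm 1 (Smooth-Plan).** Run $J=\lceil1/\varepsilon\rceil$ copies, each with its own tanks, and output the average of their allocations. One copy is the *explorer*.

1. The explorer follows its plan. Every other copy follows its plan on the current impression if that leaves it safe, and otherwise takes a balanced step. A copy without a plan takes a balanced step. Types absent from a plan are left unassigned by that plan.
2. After impression $t_k=2^{2^k}$, if the explorer is safe, the role passes to the next copy in cyclic order. In either case, the current explorer then adopts the best covered plan for the market $(f^{t_k},N(t_k)/t_k)$.

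**Interpretation of the Algorithm.** A copy that changes its plan may be unsafe for a while, until its old allocations become negligible. Only one copy takes this risk at a time, so at most a $1/J$ share of the guarantee is at stake.

### 3.2 Analysis of the Smooth-Plan Algorithm

This section establishes our main result.

**THEOREM 3.1.** *For $r\in[1/2,1-1/e]$ and $\varepsilon>0$, smooth-plan is $(r-2\varepsilon)$-competitive on every input. On every homogeneous input, it satisfies $\liminf_{m\to\infty}V/\mathrm{OPT}\ge c(r)$ and has over-delivery $o(m)$.*

We begin by showing that a safe copy can always stay safe.

**LEMMA 3.4.** *A balanced step does not decrease $RV-E$.*

PROOF. Let $\alpha$ be admissible before the step, and extend it by zero over the new width. Let $P'$ be the new prices, and put $\alpha'=\max(\alpha,P')$. Since $\alpha\ge P$ and $P'\ge P$, the integrals in $E$ grow by at most $\Delta\Psi$. The terms of earlier impressions do not grow.

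For the new impression $j$ we have $s_{ij}(w_{ij}-P'_i(N_i(j)))\le b_i(x_i)\le\beta$. Hence $\Delta E\le\Delta\Psi+\beta$. Lemma 3.1(a) gives $R\Delta V-\Delta\Psi\ge\sum_ix_ib_i(x_i)=\beta$. □

The next two lemmas show that a good covered plan exists. Write $c=c(r)$. Fix $d\in(0,\bar d)$, and put $K=c\nu(d)/(1-d)$. Extend $a$ by $a(q)=1$ for $q>1$. Let $G$ be the concave function with $G(0)=0$ and

$$G'(q)=\begin{cases}\max\{1-a(q),K\},&0\le q<1-d,\\ 1-a(q),&q>1-d,\end{cases}$$

extended linearly to $q<0$.

**LEMMA 3.5.** *For every $q\ge0$ and every supergradient $h$ of $G$ at $q$,*

$$qh+d\,a(q)+(1-d)(K-h)^+\le(1+\mu(d))\min(q,1).$$

PROOF. The case $q=0$ is immediate. For $q\ge1$ we have $h=0$ and neither side depends on $q$. So assume $0<q\le1$. The left side is convex in $h$, so it suffices to check the one-sided derivatives of $G$. Expanding (2) gives

$$c\,\nu(d')\le(1+\mu(d'))(1-d')-d'a(1-d')\qquad(0\le d'<\bar d).\tag{4}$$

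*Case 1: $h=1-a(q)\ge K$.* The claim reads $a(q)(d-q)\le\mu(d)q$, which holds by the definition of $\mu$.

*Case 2: $h=K$ and $q\le1-d$.* The claim reads $K+d\,a(q)/q\le1+\mu(d)$. The ratio $a(q)/q$ is nondecreasing, and at $q=1-d$ the claim is (4).

*Case 3: $h=1-a(q)<K$ and $q\ge1-d$.* The claim reads $\Lambda(d)\ge0$, where

$$\begin{aligned}\Lambda(d')&=1-d'+q\mu(d')-(1-q)a(q)-c\,\nu(d')\\&=1-c-(1-q)a(q)+(cR-1)d'+(q-c)\mu(d').\end{aligned}$$

We have $1-q\le d<\bar d$, and (4) gives $\Lambda(1-q)\ge0$.

If $q\ge c$, then $\Lambda$ is nondecreasing, because $c\ge3/4>r$. So $\Lambda(d)\ge0$.

If $q<c$, then $\Lambda$ is concave, and it suffices to check $\bar d$. There $\nu(\bar d)=0$ and $q\mu(\bar d)\ge a(q)(\bar d-q)$. Thus $\Lambda(\bar d)\ge(1-\bar d)(1-a(q))\ge0$. □

**LEMMA 3.6.** *Every market with finitely many types has a covered plan of value at least $c\cdot\mathrm{opt}$.*

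PROOF. Fix $d$ and $G$ as above. Maximize $\sum_i\rho_i\int G(q_i(u))\,du$ over $x\ge0$ with $\sum_ix_{i\tau}\le1$, ignoring the capacities. The objective is a finite sum of concave functions of linear forms in $x$. By the optimality conditions, there are supergradients $h_i(u)$ of $G$ at $q_i(u)$ such that

$$\beta_\tau:=\max_i\,s_{i\tau}\int_0^{w_{i\tau}}h_i(u)\,du\quad\text{satisfies}\quad\sum_\tau f_\tau\beta_\tau=\sum_i\rho_i\int q_ih_i\,du .$$

Remove each advertiser's lightest excess load. This gives a plan $x$ with profile $\min(q_i,1)$. Put $\alpha_i=\int a(q_i(u))\,du$. Since $h_i\ge1-a(q_i)$, we have $\beta_\tau\ge s_{i\tau}(w_{i\tau}-\alpha_i)^+$. Therefore

$$\Gamma(\alpha)\le\sum_i\rho_i\int\big[q_ih_i+a(q_i)\big]du.$$

Let $q^*\le1$ be the profile of an optimal plan. Then $Kq^*_i\le h_iq_i^*+(K-h_i)^+$, and $\sum_i\rho_i\int h_iq_i^*\,du\le\sum_\tau f_\tau\beta_\tau$. Therefore

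$$K\cdot\mathrm{opt}\le\sum_i\rho_i\int\big[q_ih_i+(K-h_i)^+\big]du.$$

Add these two bounds with multipliers $d$ and $1-d$, and apply Lemma 3.5. The result is $d\,\Gamma(\alpha)+c\,\nu(d)\,\mathrm{opt}\le(1+\mu(d))v(x)$, that is,

$$d\,\big(Rv(x)-\Gamma(\alpha)\big)+\nu(d)\,\big(v(x)-c\cdot\mathrm{opt}\big)\ge0.\tag{5}$$

The pairs $(x,\alpha)$ in which $x$ is a plan and $\int a(q_i)\,du\le\alpha_i\le w_{\max}$ form a compact convex set. Both bracketed expressions in (5) are continuous and concave on this set.

Suppose they are never both nonnegative. By the minimax theorem, some convex combination of them is negative everywhere. By compactness, we may take both of its coefficients positive. But $d/\nu(d)$ takes every positive value on $(0,\bar d)$, which contradicts (5). □

We now return to the online process.

**LEMMA 3.7.** *Fix a homogeneous input. For all large $t_0$, a copy that follows the plan computed at time $t_0$ from then on is safe at every time $t\ge t_0^2$, whatever it did before $t_0$.*

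PROOF. In this proof, $o(t)$ denotes a quantity bounded by $\eta t$, where $\eta\to0$ as $t_0\to\infty$, uniformly in $t\ge t_0^2$. Let $(\hat f,\hat\rho)$ be the market at time $t_0$. Let the plan have profile $\hat q$, value $\hat v$ and covering prices $\hat\alpha$.

For $k\ge t_0$, the pair $(f^k,N(k)/k)$ is uniformly close to $(\hat f,\hat\rho)$ in $\ell_1$. Also $t_0=o(t)$. So, uniformly in $k\le t$ and $u$, the amount poured into tank $(i,u)$ and its width satisfy

$$X_{i,u}(k)=k\hat\rho_i\hat q_i(u)+o(t),\qquad N_i(k)=k\hat\rho_i+o(t).\tag{6}$$

Since $\hat q\le1$, formula (3) gives $V\ge t\hat v-o(t)$.

Next consider the volume of this tank above the height $\theta=\hat q_i(u)$. It changes only in a pour that ends at a level above $\theta$. After such a pour at step $k$, the whole tank is above $\theta$, so this volume is at most $X_{i,u}(k)-\theta N_i(k)$. By (6), it is $o(t)$.

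As $a$ is nondecreasing and $R$-Lipschitz, it follows that

$$\int(P_i(\sigma)-\hat\alpha_i)^+d\sigma\le R\int_0^W\!\!\int\big(q_{i,u}(\sigma)-\hat q_i(u)\big)^+d\sigma\,du=o(t).$$

Using $\alpha_i=\max(\hat\alpha_i,P_i)$ in the definition of exposure, we get $E\le t\,\Gamma(\hat\alpha)+o(t)\le Rt\hat v+o(t)$.

Finally, $\mathrm{opt}$ is $W$-Lipschitz in $(f,\rho)$ in the $\ell_1$ norm, and $\mathrm{opt}(f,\rho)>0$. By Lemma 3.6, $\hat v$ is bounded away from zero for large $t_0$. Hence $E\le(R+\varepsilon)V$. □

PROOF (Theorem 3.1). A copy is safe initially, and it is safe whenever it gives up the role of explorer. By Lemma 3.4, all copies other than the explorer are always safe. Each of them has value at least $\mathrm{OPT}/(R+\varepsilon)$. By concavity, the average has value at least $(1-\varepsilon)\mathrm{OPT}/(R+\varepsilon)\ge(r-2\varepsilon)\mathrm{OPT}$.

Now fix a homogeneous input. By Lemma 3.7, for all large $k$ the copy that adopts a plan at $t_k$ is safe at $t_{k+1}=t_k^2$. It passes on the role, and it never departs from that plan until it next becomes the explorer, at $t_{k+J}$.

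Let $t_k\le m<t_{k+1}$ with $k$ large. From time $t_{k-1}\le\sqrt m$ on, each copy follows at most two plans, both computed at time $t_{k-J}$ or later. In any stretch of length $l$ under one of these plans, the type counts are $lf$ up to an $\ell_1$ error of $o(m)$. So the load on advertiser $i$ in the stretch is at most $l\rho_i+o(m)$. By Lemma 3.6, the allocated weight is at least $l\,c\cdot\mathrm{opt}(f,\rho)-o(m)$.

Each copy therefore has over-delivery $o(m)$ and, by (3), value at least $m\,c\cdot\mathrm{opt}(f,\rho)-o(m)$. The same holds for the average. Dropping all but the last delivery constraint gives $\mathrm{OPT}\le m\cdot\mathrm{opt}(f^m,N(m)/m)=m\cdot\mathrm{opt}(f,\rho)+o(m)$. □

### 3.3 The Smooth-Pace Algorithm

Theorem 3.1 is asymptotic, and it relies on learning the traffic. The next algorithm does no learning.

Fix $\varepsilon\in(0,1)$. Beside each tank $(i,u)$ we keep a *bucket*. Its content is $D\in[0,\varepsilon N]$, initially zero, where $N$ is the current capacity of advertiser $i$. Its price is $\pi=D/(\varepsilon N)$.

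Between impressions, $N$ rises continuously to its next value, and $D$ drains at rate $(1-\varepsilon)\,dN$ while it is positive. When offered an amount $\xi$, the bucket *admits* $\min(\xi,\varepsilon N-D)$.

The tank has width $(1-\varepsilon)N+D$. This width never decreases, and it lies between $(1-\varepsilon)N$ and $N$. Each admission widens the tank by the admitted amount.

**Algorithm 2 (One iteration of Smooth-Pace, on impression $j$).**

1. Let $z$ be a balanced split, with base $0$, of the *bucket bids* $s_{ij}\int_0^{w_{ij}}(1-\pi_{i,u})\,du$. Here $\pi_{i,u}$ is the price after offering $s_{ij}z_i$.
2. Offer $s_{ij}z_i$ to each bucket $(i,u)$ with $u<w_{ij}$. Let $g_{i,u}$ be the amount admitted, widen the tanks accordingly, and put $\omega_j=\sum_i\int g_{i,u}\,du$.
3. For $\theta\in[0,1]$, let $\beta(\theta)$ be the largest tank bid in a balanced split with base $\theta z$. If $\beta(0)\ge\omega_jH(0)$, take $\theta=0$. Otherwise, if $\beta(1)\le\omega_jH(1)$, take $\theta=1$. Otherwise take $\theta$ with $\beta(\theta)=\omega_jH(\theta)$, which exists by continuity.
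4. Allocate by the balanced split of the tank bids with base $\theta z$.

**THEOREM 3.2.** *Let $r\in[1/2,1-1/e]$ and $\varepsilon\in(0,1)$. On every input, for every $\delta\in(0,1]$ and every $\delta$-smooth allocation $y$, smooth-pace satisfies*

$$V\ge(1-\varepsilon)\,r\cdot\mathrm{OPT}\qquad\text{and}\qquad V\ge\frac{1-\varepsilon}{1+\delta/\varepsilon}\;c_0(r)\,w(y).$$

We first show that the buckets admit almost as much weight as any smooth allocation delivers.

**LEMMA 3.8.** *If $y$ is $\delta$-smooth, then $(1-\varepsilon)w(y)\le(1+\delta/\varepsilon)\sum_j\omega_j$.*

PROOF. Fix a bucket $(i,u)$, and view admissions as continuous. Let $Z$ be its cumulative admitted amount, $g_j$ the amount admitted from impression $j$, and $\pi_j$ its price after that impression.

The potential $D^2/(2\varepsilon N)$ starts at zero and is nonnegative. Its differential is at most $\pi\,dZ-(1-\varepsilon)\pi\,dN$. Hence

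$$(1-\varepsilon)\int\pi\,dN\le\int\pi\,dZ.\tag{7}$$

The price rises only during admissions and falls only between impressions. Fix $p\in(0,1)$, and consider a maximal period in which $\pi>p$. It starts during some impression $j$, and it contains the ends of impressions $j,\dots,k$. The load of $y$ on these impressions is at most the growth of $N$ in the period, plus $\delta N_i(j)$.

Impression $j$ starts such a period for a set of values $p$ of measure $g_j/(\varepsilon N_i(j))$. Integrating over $p$ gives

$$\sum_j\bar y_{ij}\pi_j\le\int\pi\,dN+\frac\delta\varepsilon Z.\tag{8}$$

Now consider all buckets. Since $z$ is supported on the highest bucket bids, for each impression $j$ we have

$$\sum_i\bar y_{ij}\int_0^{w_{ij}}(1-\pi_j)\,du\le\sum_is_{ij}z_i\int_0^{w_{ij}}(1-\pi_j)\,du=\sum_i\int g_j(1-\pi_j)\,du.$$

The equality holds because a bucket that does not admit its whole offer ends with price $1$. Within an admission the price is at most $\pi_j$, so each bucket satisfies $\sum_jg_j(1-\pi_j)\le Z-\int\pi\,dZ$.

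Write $w_{ij}=\int_0^{w_{ij}}[(1-\pi_j)+\pi_j]\,du$ and combine these bounds with (7) and (8):

$$(1-\varepsilon)w(y)\le\sum_i\int\Big[Z-\int\pi\,dZ+(1-\varepsilon)\int\pi\,dN+\frac\delta\varepsilon Z\Big]du\le\Big(1+\frac\delta\varepsilon\Big)\sum_j\omega_j .\qquad\square$$

PROOF (Theorem 3.2). Consider impression $j$, and write $\beta_j=\beta(\theta)$. Pour the base $\theta z$ first, and apply Lemma 3.1(b) to each tank. Then pour the remaining $1-\theta$, and apply Lemma 3.1(a). This gives

$$\Delta F\ge\theta\omega_j+(1-\theta)\beta_j,\qquad\Delta(RF-\Psi)\ge\theta\omega_jH(\theta)+(1-\theta)\beta_j.$$

By the choice of $\theta$, we have $\beta_j\ge\omega_jH(\theta)$ unless $\theta=1$, and $\beta_j\le\omega_jH(\theta)$ unless $\theta=0$. Therefore

$$\Delta F\ge c_0(r)\,\omega_j,\qquad\Delta(RF-\Psi)\ge\beta_j.\tag{9}$$

The first inequality, Lemma 3.8 and $V\ge F$ give the bound against $y$.

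For the other bound, let $y^*$ be $1-\varepsilon$ times an optimal feasible allocation. Its prefix loads are at most the widths of the tanks. Let $\lambda_{i,u}(j)$ be the level after impression $j$. This is at most the final height of the tank at the same position. By Lemma 3.2, applied to each tank,

$$w(y^*)=\sum_{i,j}\bar y^*_{ij}\int_0^{w_{ij}}\big[(1-a(\lambda_{i,u}(j)))+a(\lambda_{i,u}(j))\big]du\le\sum_j\beta_j+\Psi.$$

By (9), the right side is at most $RF\le RV$. □

**COROLLARY 3.1.** *Let $B\ge8$ and $N_i(j)=B+\rho_ij$, with $\rho_im\ge B^{4/3}$ for all $i$. Run smooth-pace with $\varepsilon=B^{-1/3}$ and round it. The resulting integral algorithm is $(r-O(B^{-1/3}))$-competitive. If the impressions are i.i.d. from any distribution with finite mean weights, its expected value is at least $(c_0(r)-O(B^{-1/3}))\,\mathbb E[\mathrm{OPT}]$. The implied constants are absolute.*

PROOF. The first claim follows from Theorem 3.2 and Lemma 3.3. For the second, let $y^*$ be an optimal feasible allocation, and define the static rule

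$$x_i(\tau)=\frac1{(1+\varepsilon)m}\sum_j\mathbb E[y^*_{ij}\mid\text{impression } j\text{ has type }\tau].$$

Its expected total weight is $\mathbb E[\mathrm{OPT}]/(1+\varepsilon)$. Its mean load on advertiser $i$ per step is some $\rho'\le\min(\rho_i,1)$, and we may assume $\rho'>0$.

Put $b=B^{1/3}$ and $Q_1=0$. Let $y_{ij}$ follow the rule if $Q_j\le b-1$, and set $y_{ij}=0$ otherwise. Update $Q_{j+1}=(Q_j+\bar y_{ij}-\rho')^+$. Then $\sum_{l=j}^k\bar y_{il}\le\rho'(k-j)+b$, so $y$ is $\delta$-smooth for $\delta=B^{-2/3}$. Moreover,

$$\mathbb EQ_{j+1}^2\le\mathbb EQ_j^2-2(b-1)\rho'\Pr[Q_j>b-1]+\rho'.$$

So the average blocking probability is at most $1/(2(b-1))$. Blocking at step $j$ is independent of impression $j$, so $y$ loses at most this fraction of the expected weight. Apply Theorem 3.2 and Lemma 3.3. □

## 4. OPTIMALITY OF THE TRADE-OFF

No algorithm has worst-case ratio above $1-1/e$ [10, 12], and $c(1/2)=1$. The following theorem therefore completes the description of the achievable pairs of ratios.

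**THEOREM 4.1.** *Let $r\in[1/2,1-1/e]$ and $c'>c(r)$. There are $\varepsilon>0$, a rate $\rho$, and frequencies $f$ on two Display Ads types with the following property. Take any homogeneous input with frequencies $f$ and a common capacity $N$ with $N(j)/j\to\rho$. For all large $m$, every $(r-\varepsilon)$-competitive algorithm has expected value less than $c'\cdot\mathrm{OPT}$ on its first $m$ impressions. This holds for randomized and fractional algorithms, even if they are told $f$, $N$ and $m$.*

By concavity of $V$, we may replace a randomized algorithm by its mean. So assume the algorithm is deterministic and fractional.

Put $C=N(m)$. In our construction, each advertiser has a single nonzero weight. Its *useful load* is its total load from impressions of that weight, capped at $C$. The algorithm's value is at most the weighted sum of the useful loads.

An *attack* on $k$ advertisers consists of $k$ rounds of $C'\le C$ impressions each. The impressions of a round have nonzero weight only for the advertisers that are still live. After each round, the live advertiser with the least useful load is removed. Offline, each round can be given to the advertiser removed after it.

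**LEMMA 4.1.** *If the attacked advertisers start with average useful load at least $pC$, where $p\in[0,1]$, then the attack adds at most $kC(1-e^{p-1})+C$ to their total useful load.*

PROOF. Let $g_l\le C$ be the useful load added in the round with $l$ live advertisers. That round raises their average by $g_l/l$, and the removal does not lower it. Hence $\sum_lg_l/l\le(1-p)C$. With $\ell=ke^{p-1}$,

$$\sum_lg_l\le\ell(1-p)C+C\sum_{l=1}^k\Big(1-\frac\ell l\Big)^+\le\ell(1-p)C+C+C\int_\ell^k\Big(1-\frac\ell z\Big)dz=C(k-\ell+1).\qquad\square$$

PROOF (Theorem 4.1). We may assume $c'\le1$.

*Parameters.* By (2) and the definition of $\mu$, we can choose $d\in(0,\bar d)$ and $p\in(0,d]$, with $\kappa=d/p$ rational, such that

$$w=\frac{R(1-d)-a(1-d)}{1-Rd+(\kappa-1)a(p)}$$

has a positive denominator and satisfies $1-d+dw<c'$. Thus $w<1$. The denominator is at most $\nu(d)\le1-d$, so $w\ge H(1-d)$. Define the concave function

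$$\Phi(q)=R\big(q+(1-q)w\big)-w-a(q)-w(\kappa-1)\,a\Big(\frac{1-q}\kappa\Big).$$

The choice of $w$ gives $\Phi(1-d)=0$. The right derivative of $\Phi$ at $1-d$ is

$$\big(R-a'(1-d)\big)-w\big[R-(1-p/d)\,a'(p)\big],$$

where $a'(p)$ is the left derivative. By (1) and convexity, the square bracket is at least $1-a(p)+p\,a'(p)\ge1$.

Since $H(1-d)\le w<R$, we have $a(1-d)>0$. So $a$ is strictly convex near $1-d$, and $R-a'(1-d)<H(1-d)\le w$. The derivative is therefore negative. By concavity, there is $\gamma>0$ such that

$$\Phi(q)\le-\gamma\,(q-(1-d))\qquad\text{for } q\ge1-d.\tag{10}$$

*The instance.* There are $k$ *high* advertisers and $\kappa k$ *low* advertisers, so $n=(1+\kappa)k$. We take $k$ such that $\kappa k$ is an integer. A *real* impression has frequency $k\rho$. It has weight $1$ for every high advertiser and weight $w$ for every low one. All other impressions have weight zero.

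Let $m_0=\lfloor(1-2n\rho)m\rfloor$. Below, $\eta$ denotes errors that become arbitrarily small when we take $k$ large, then $n\rho$ small, and then $m$ large.

The first $m_0$ impressions contain between $(1-\eta)kC$ and $kC$ real ones. After them, let $qkC$ and $q'kC$ be the total useful loads of the high and the low advertisers. Then $q+q'\le1$.

*The spike.* Consider a second input with the same first $m_0$ impressions. Set aside the $k$ low advertisers with the least useful load. The other $(\kappa-1)k$ low advertisers have average useful load at least $(q'/\kappa)C$.

Attack the high advertisers if $a(q)>0$. Attack the remaining low advertisers if $a(q'/\kappa)>0$. Use rounds of $C'=\lfloor N(m_0)\rfloor\ge(1-\eta)C$ impressions. The attacks take at most $nC\le m-m_0$ steps, and we pad the input to length $m$ with impressions of weight zero.

Offline, we divide the early real impressions evenly among the advertisers set aside. Their over-delivery is $o(m)$, so this earns at least $(w-\eta)kC$. Each attacked advertiser receives one round, which is feasible because $C'\le N(m_0)$. By Lemma 4.1 and the definition of $a$,

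$$\frac{\mathrm{OPT}-RV}{kC}\ge w+a(q)+w(\kappa-1)\,a(q'/\kappa)-R(q+wq')-\eta\ge-\Phi(q)-\eta.$$

The last step uses $q'\le1-q$ and $a'\le R$.

The algorithm is $(r-\varepsilon)$-competitive on this input, so $\mathrm{OPT}-RV\le R\varepsilon\,\mathrm{OPT}\le2\varepsilon(1+\kappa)kC$. By (10),

$$q\le1-d+\frac{\eta+2\varepsilon(1+\kappa)}\gamma.$$

*Conclusion.* On the homogeneous input, at most $\eta kC$ real impressions arrive after time $m_0$. Hence $V\le(q+(1-q)w+\eta)kC$. Dividing all real impressions evenly among the high advertisers gives $\mathrm{OPT}\ge(1-\eta)kC$. As $\varepsilon$ and $\eta$ tend to zero, our bound on $V/\mathrm{OPT}$ tends to $1-d+dw<c'$. □

The same construction works for AdWords: replace each weight by a size, and multiply the capacities of the low advertisers by $w$.

It also shows that the constant $c_0(1-1/e)$ in Theorem 3.2 is optimal. Space the real impressions evenly, and take $N(j)=B+\rho j$ with $B\ge2/\delta$. The even division among the high advertisers is then $\delta$-smooth. For $1/2<r<1-1/e$, the best constant against smooth allocations on arbitrary traffic lies between $c_0(r)$ and $c(r)$, and we leave its value open.
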